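# Non-convex problems with barrier or $L^p$ singularities can be solved locally in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known global complexity bounds for interior-point methods on non-convex objectives with boundary singularities are polynomial in $1/\varepsilon$. We show that Gaussian noise in the linear term removes this dependence. The objective is a function with three bounded derivatives on a bounded convex set, plus one of two singular terms: a positive multiple of a self-concordant barrier, or, on a polytope, $L^p$ terms that cover every inequality constraint, with $p\in(0,1)$ fixed. With probability at least $1-2\gamma$, a randomized algorithm reaches a point from which $O(\log\log(1/\varepsilon))$ Newton steps give a strict local minimizer to accuracy $\varepsilon$. Its number of arithmetic operations is polynomial in the dimension, numerical bounds on the data, the inverse noise level and $1/\gamma$. For $L^p$-penalized least squares, Gaussian noise in the response suffices. The design may be any matrix with standardized columns, and the minimizer found is also globally optimal in each coordinate. The noise need not make all local minimizers well conditioned. The algorithm finds a well-conditioned one by running a random walk in the data backwards.

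## 1 Introduction

We consider the minimization problem
$$
\min\{F_y(x):=f(x)-\langle y,Wx\rangle \;:\; x\in\mathcal X\}, \tag{P}
$$
where $\mathcal X\subset\mathbb R^n$ is convex, $W\in\mathbb R^{m\times n}$, and $f$ is non-convex with unbounded derivatives. The vector $y$ is observed with Gaussian noise. All other data are chosen by an adversary.

Two instances motivate us. The first is regularized estimation,
$$
\min_x\ \tfrac12|y-Wx|^2+\sum_{i=1}^q|D_ix|^p,\qquad 0<p<1, \tag{1.1}
$$
where $D_1,\dots,D_q$ are the rows of a matrix $D$. This covers bridge regression and the $L^p$ versions of the fused lasso and of anisotropic total variation. Here noise in $y$ is part of the statistical model. The second instance is the potential function $g+\mu h$ of an interior-point method, where $h$ is a barrier for $\mathcal X$.

Dvurechensky, Staudigl and Uribe [10] designed their Hessian-barrier algorithm (HBA) for such problems. They prove an iteration bound of order $\varepsilon^{-2}$ and describe it as optimal in the worst case. For convex problems, interior-point methods need only $\log(1/\varepsilon)$ times a polynomial in the dimension. We show that noise in $y$ restores a guarantee of this kind for local minimization.

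### 1.1 Our approach

For almost every $y$, all critical points of a smooth function tilted by $y$ are non-degenerate. This does not give a polynomial bound. There may be exponentially many local minimizers, and some may be exponentially ill conditioned whatever the noise is (Example 2.1). An algorithm that reads $y$ could be led to one of these.

Our algorithm samples a short random walk starting at $y$. It then follows the walk backwards, making local improvements as the data move towards $y$. Because $y$ is itself random, the reversed walk has almost the law of a forward walk, whose next increment is independent of the current iterate. Such increments leave the objective value unchanged on average, so the expected total improvement is bounded.

If the objective is nearly flat in some direction at the current iterate, then an increment of size $\eta$ is likely to allow an improvement much larger than $\eta^2$. Nearly flat iterates are therefore rare, and the last iterate is unlikely to be one of them.

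### 1.2 Available complexity results

*Smooth, non-convex.* Barrier methods reach $\varepsilon$-KKT points in $O(\varepsilon^{-2})$ first-order or $O(\varepsilon^{-3/2})$ second-order iterations [8, 9]. With Lipschitz Hessians, the first-order rate $O(\varepsilon^{-7/4})$ was recently obtained in [16]. On the negative side, finding stationary points of functions with Lipschitz gradient is PLS-complete [15], and finding KKT points of box-constrained quadratic programs is CLS-complete [12].

*Non-Lipschitz, non-convex.* The rates $\varepsilon^{-2}$ and $\varepsilon^{-3/2}$ extend to $L^p$ terms [3, 14]. For pure $L^p$ minimization over a polytope in standard form, every vertex is a local minimizer, and potential reduction has the rate $\varepsilon^{-1}\log\varepsilon^{-1}$ [13]. At local minimizers of bridge regression, the non-zero entries are bounded away from zero and the active columns are independent [4]. We use versions of both observations.

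*Generic and smoothed problems.* Generic linear perturbations give strong minimizers and second-order sufficiency [7, 19, 20], but these results carry no polynomial bounds. In smoothed analysis [18], isolation estimates control the global optimum of a discrete problem [2]. Local search for max-cut has smoothed polynomial complexity on complete graphs [1] and quasi-polynomial complexity on all graphs [11].

The closest antecedent of our method that we know is prediction by random-walk perturbation [5, 6], where a random walk makes changes of the global leader rare. We use the walk for local search and in reversed time. We know of no earlier bound for the problems above that is polynomial in both the dimension and $\log(1/\varepsilon)$ without convexity or restricted eigenvalue conditions.

### 1.3 Our contribution

All results are in the real-number model and hold with probability at least $1-2\gamma$ over the noise and the algorithm. The word "polynomial" is defined in Section 2.1.

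1. We prove an isolation theorem for local search on a bounded set (Theorem 3.2). It needs no smoothness or convexity.
2. For $g+\mu h$ on a bounded convex set, where $g$ has three bounded derivatives and $h$ is a self-concordant barrier, we compute a starting point from which HBA converges linearly (Theorem 5.1). The total cost is $\log(1/\varepsilon)$ times a polynomial, which depends on $1/\mu$.
3. For smooth objectives with $L^p$ terms on all inequality constraints of a polytope, we compute a strict local minimizer in polynomial time (Theorem 5.2). No condition number of the polytope enters. The same holds for (1.1) when the stacked matrix $(W;D)$ is well conditioned. The value found is within a prescribed tolerance of that of any given heuristic, or better.
4. For bridge regression with standardized columns, we compute a strict local minimizer that is also the unique global minimizer along every coordinate line (Theorem 5.3). No rank or sparsity assumption is made.

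Section 2 fixes the model. Section 3 presents the method, Section 4 its complexity analysis, and Section 5 the applications.

*Notation.* We write $|\cdot|$ for the Euclidean norm and the induced norms of matrices and multilinear forms. $B(x,r)$ is the closed ball. For a kernel $h$, we put $\|v\|_x^2=\langle\nabla^2h(x)v,v\rangle$ and denote the dual norm by $\|\cdot\|_x^*$.

## 2 Setup and preliminaries

### 2.1 Noise and computation

Throughout, $|W|\le1$ and
$$
y\sim N(\bar y,\sigma^2I_m),\qquad |\bar y|\le Y,\qquad 0<\sigma\le1. \tag{2.1}
$$
The algorithm is given $y$, $Y$ and $\sigma$, but not $\bar y$. It must solve the instance with the given $y$. Fix $\gamma\in(0,1/2)$ and put $Y'=Y+\sqrt{m/\gamma}$. By Markov's inequality,
$$
\mathbb P(|y|>Y')\le\gamma. \tag{2.2}
$$

We count arithmetic operations, real powers, random samples, membership tests, and evaluations of the given functions and their first two derivatives. Each application has a parameter $G\ge1$ that bounds its data. *Polynomial* means bounded by a polynomial in the dimensions, $G$, $Y$, $1/\sigma$ and $1/\gamma$, and also in $1/\kappa$ where a tolerance $\kappa$ appears. The degree may depend on the fixed exponents $p$ and $\beta$ of Section 5.

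### 2.2 Self-concordant kernels

Let $\mathcal C$ be open, bounded and convex. A convex $h\in C^3(\mathcal C)$ is *self-concordant* if it tends to infinity at the boundary and
$$
|D^3h(x)[u,v,w]|\le2\|u\|_x\|v\|_x\|w\|_x. \tag{2.3}
$$
We use two standard facts [17, Chapter 4]. First,
$$
x\in\mathcal C,\ x+v\notin\mathcal C\quad\Longrightarrow\quad\|v\|_x\ge1. \tag{2.4}
$$
Second, a $\theta$-self-concordant barrier satisfies $\|v\|_x\le\theta+2\sqrt\theta$ whenever $x\pm v\in\mathcal C$. Hence
$$
|\nabla^2h(x)|\le(\theta+2\sqrt\theta)^2\operatorname{dist}(x,\partial\mathcal C)^{-2}. \tag{2.5}
$$

### 2.3 Noise does not remove ill-conditioned minimizers

**Example 2.1.** Let $w$ be smooth, with $w(u)=\frac12(|u|-1)^2$ for $|u|\ge\frac12$. For $n\ge3$ and $a_i=2^{-i}$, define on $\mathbb R^n\times\mathbb R$
$$
f(u,t)=\sum_{i=1}^nw(u_i)+t\langle a,u\rangle+\tfrac12|a|^2t^2+\tfrac13t^3 .
$$
Take $W=I$ and any $y=(y',y'')$ with $|y|\le1/10$. As $s$ ranges over $\{\pm1\}^n$, the number $\langle a,s\rangle$ ranges over the odd multiples of $2^{-n}$ in $(-1,1)$. So for some $s$ we can write
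$$
y''-\langle a,s+y'\rangle=t^2,\qquad 0<t\le2^{(1-n)/2}.
$$
The point $(s+y'-ta,\,t)$ is critical for $F_y$. The $u$-block of its Hessian is the identity, and the Schur complement is $2t$. It is thus a strict local minimizer whose least Hessian eigenvalue is at most $2^{(3-n)/2}$.

## 3 The reverse-walk method

### 3.1 Defining the search

A *search scheme* with bound $\Lambda\ge2$ consists of:

- a set of *states* $\mathcal S\subset B(0,\Lambda)$ and an initial state $x_0$;
- a *working objective* $\tilde f:\mathcal S\to\mathbb R$ with $\tilde f(x_0)-\inf_{\mathcal S}\tilde f\le\Lambda$;
- a rule that assigns to each state $x$ and each $y\in\mathbb R^m$ a finite list $\mathcal N(x,y)$ of states.

All these objects are Borel measurable and are fixed before the noise is drawn. We write $\tilde F_y(x)=\tilde f(x)-\langle y,Wx\rangle$. For an integer $N\ge1$, define
$$
\tau=\frac{\gamma^2\sigma^2}{m},\qquad \Delta=\Lambda(1+2Y+3\sqrt m),\qquad K=\frac{14\Delta}{\gamma\tau},\qquad \eta=\sqrt{\frac\tau N}. \tag{3.1}
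$$
The constant $K$ depends neither on $N$ nor on the lists. We may therefore choose $\eta$ small in terms of $K$.

**Definition 3.1.** A state $z\in\mathcal N(x,y)$ is a *challenger* of $x$ at $y$ if
$$
\tilde F_y(z)-\tilde F_y(x)\le\eta|W(z-x)|-K\eta^2 .
$$

A challenger may be slightly worse than $x$, provided that it is far enough from $x$.

**Algorithm 1 (reverse walk).** The input is $y$.

1. Draw $k_*$ uniformly from $\{0,\dots,N-1\}$. Draw independent $\xi_1,\dots,\xi_{k_*}\sim N(0,I_m)$.
2. Put $y_{k_*}=y$ and $y_{k-1}=y_k-\eta\xi_k$ for $k=k_*,\dots,1$.
3. For $k=0,\dots,k_*-1$, look for the first challenger $z$ of $x_k$ at $y_k$. If it exists and $\tilde F_{y_{k+1}}(z)<\tilde F_{y_{k+1}}(x_k)$, set $x_{k+1}=z$. Otherwise set $x_{k+1}=x_k$.
4. Return $x=x_{k_*}$.

### 3.2 The isolation theorem

**Theorem 3.2.** Assume (2.1). For every search scheme and every $N$, with probability at least $1-\gamma$ the output $x$ of Algorithm 1 satisfies
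$$
\tilde F_y(z)>\tilde F_y(x)+\eta|W(z-x)|-K\eta^2\qquad\text{for all }z\in\mathcal N(x,y). \tag{3.2}
$$

*Proof.* **Step 1: a forward experiment.** Draw $y_0\sim N(\bar y,\sigma^2I)$ and put $y_{k+1}=y_k+\eta\xi_{k+1}$, with independent standard Gaussian increments. Run step 3 of the algorithm for $k=0,\dots,N-1$. Then $x_k$ and its first challenger are functions of $y_0,\dots,y_k$. In particular they are independent of $\xi_{k+1}$.

Let $\pi_k$ be the probability that $x_k$ has a challenger at $y_k$, and let
$$
d_k=\tilde F_{y_{k+1}}(x_k)-\tilde F_{y_{k+1}}(x_{k+1})\ge0 .
$$
Since $\tilde F_{y_{k+1}}(x_k)=\tilde F_{y_k}(x_k)-\eta\langle\xi_{k+1},Wx_k\rangle$, summation gives
$$
\sum_{k<N}d_k=\tilde F_{y_0}(x_0)-\tilde F_{y_N}(x_N)-\eta\sum_{k<N}\langle\xi_{k+1},Wx_k\rangle .
$$
The last sum has mean zero. The first difference is at most $\Lambda(1+|y_0|+|y_N|)$. Moreover $\mathbb E|y_k|\le Y+\sqrt{m(\sigma^2+\tau)}\le Y+\sqrt{2m}$. Hence
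$$
\sum_{k<N}\mathbb E\,d_k\le\Delta. \tag{3.3}
$$

Condition on $y_0,\dots,y_k$, and suppose that the first challenger $z$ exists. Put $u=W(z-x_k)$. The event $\langle\xi_{k+1},u\rangle\ge|u|$ has probability greater than $1/7$, also when $u=0$. On this event,
$$
\tilde F_{y_{k+1}}(z)-\tilde F_{y_{k+1}}(x_k)\le\eta|u|-K\eta^2-\eta\langle\xi_{k+1},u\rangle\le-K\eta^2 .
$$
Thus $\mathbb E\,d_k\ge\pi_kK\eta^2/7$. Together with (3.3), this gives
$$
\frac1N\sum_{k<N}\pi_k\le\frac{7\Delta}{K\tau}=\frac\gamma2. \tag{3.4}
$$

**Step 2: reversing time.** Fix $k_*=k$. We compare the law of $(y_0,\xi_1,\dots,\xi_k)$ in Algorithm 1 with its law in the forward experiment.

The increments have the same law in both. Put $S=\eta(\xi_1+\dots+\xi_k)$. Given the increments, $y_0$ has law $N(\bar y-S,\sigma^2I)$ in the algorithm and $N(\bar y,\sigma^2I)$ in the experiment. These two Gaussian laws are at total variation distance at most $|S|/(2\sigma)$. The joint laws are therefore at distance at most
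$$
\frac{\mathbb E|S|}{2\sigma}\le\frac{\sqrt{m\tau}}{2\sigma}=\frac\gamma2 .
$$
In both cases $(x_k,y_k)$ is the same function of $(y_0,\xi_1,\dots,\xi_k)$. So, given $k_*=k$, the output has a challenger at $y$ with probability at most $\pi_k+\gamma/2$. Averaging over $k$ and using (3.4) completes the proof. ∎

We call a run *successful* if $|y|\le Y'$ and (3.2) holds. By (2.2), this has probability at least $1-2\gamma$. The algorithm can check whether a run was successful.

## 4 Complexity analysis

We now turn (3.2) into a lower bound on the curvature. The next assumption says that every state either admits a definite improvement or is the center of a disc on which the objective is smooth. In the applications, the singular term supplies the improvement near the boundary.

**Assumption 1.** We have $\mathcal S\subset\mathcal X$. Given a state $x$ and a vector $y$ with $|y|\le Y'$, a routine of polynomial cost returns one of the following.

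(E) *An escape:* a state $z$ with $\tilde F_y(z)\le\tilde F_y(x)-1/\Lambda$.

(D) *A disc:* a subspace $V\subset\mathbb R^n$ with three properties.

- (D1) All points $x+v$ with $v\in V$ and $|v|\le1/\Lambda$ are states, and $\tilde f-f$ is constant on them.
- (D2) For these $v$, the function $\psi(v)=F_y(x+v)$ is $C^3$, and its first three derivatives along $V$ have norm at most $\Lambda$.
- (D3) Every unit vector $v\in V$ satisfies $|Wv|\ge1/\Lambda$ or $\nabla^2\psi(0)[v,v]\le-1/\Lambda$.

Condition (D3) is automatic when $W=I$. It allows directions that the noise does not reach, provided that the objective is strictly concave along them.

Put
$$
\lambda=\frac1{4K\Lambda^2},\qquad \rho=\frac\lambda{2\Lambda},\qquad t=2K\Lambda\eta .
$$
For $|y|>Y'$ we take $\mathcal N(x,y)$ empty. In case (E) the list contains $z$. In case (D) it contains:

- the point $x-t\nabla\psi(0)/|\nabla\psi(0)|$, if the gradient is non-zero;
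- the points $x\pm tv$ for one unit vector $v\in V$ with $\nabla^2\psi(0)[v,v]\le\lambda$, if there is one.

Symmetric Gaussian elimination on $\nabla^2\psi(0)-\lambda I$ finds such a vector or shows that none exists. Further states may be added to the list.

**Theorem 4.1.** Let Assumption 1 hold, and let $\eta\le\lambda^3/(8\Lambda^2)$. In a successful run, the output $x$ falls under case (D), and the following hold.

(a) $\nabla^2\psi\succeq\frac\lambda2I$ on the disc $\{v\in V:|v|\le\rho\}$.

(b) On this disc $\psi$ has a unique minimizer $v^*$, and $|v^*|\le\eta/\lambda^2$. Every $v$ in the disc with $\psi(v)\le\psi(0)$ satisfies $|v|\le2\eta/\lambda^2\le\rho/4$.

(c) Newton's method for $\psi$, started at $v_0=0$, satisfies $|v_j-v^*|\le16^{-2^j}$.

The condition on $\eta$ can be met with $N=O(K^6\Lambda^{16})$, which is polynomial if $\Lambda$ is.

*Proof.* We have $K\eta^2<1/\Lambda$, so an escape would violate (3.2). Hence case (D) holds. If $V=\{0\}$ there is nothing more to prove. Note that $\Lambda t=\eta/(2\lambda)\le\lambda$, so the trial points lie in the disc of (D1).

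For the gradient trial point, (3.2) and Taylor's formula give $-t|\nabla\psi(0)|+\Lambda t^2/2>-K\eta^2$. Thus
$$
|\nabla\psi(0)|\le K\Lambda^2\eta+\frac\eta{2\Lambda}\le\frac\eta{2\lambda}. \tag{4.1}
$$

Suppose that the list contains a pair $x\pm tv$, and put $c=\nabla^2\psi(0)[v,v]\le\lambda$. Adding (3.2) for the two points gives
$$
ct^2+\frac{\Lambda t^3}3\ \ge\ \psi(tv)+\psi(-tv)-2\psi(0)\ >\ 2\eta t|Wv|-2K\eta^2 .
$$
Dividing by $t^2$, we obtain
$$
c>4\lambda\Lambda|Wv|-2\lambda-\lambda/3 .
$$
In particular $c>-3\lambda>-1/\Lambda$, so (D3) gives $|Wv|\ge1/\Lambda$. The same inequality then yields $c>\lambda$, a contradiction. Hence $\nabla^2\psi(0)\succ\lambda I$, and (a) follows from (D2).

By (a) and (4.1), on the disc we have
$$
\psi(v)\ge\psi(0)-\frac\eta{2\lambda}|v|+\frac\lambda4|v|^2 .
$$
This proves the last claim of (b) and shows that $v^*$ is an interior point. Strong convexity then gives $\frac\lambda2|v^*|\le|\nabla\psi(0)|$, which completes (b).

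Within the disc, a Newton step satisfies $|v_{j+1}-v^*|\le(\Lambda/\lambda)|v_j-v^*|^2$. Initially $(\Lambda/\lambda)|v^*|\le1/16$. By induction the errors decrease, the iterates remain in the disc, and (c) holds. ∎

We write $x^*=x+v^*$. We say that $x^*$ is *found in polynomial time* if Algorithm 1 has polynomial cost and (c) holds. For $\varepsilon\le1/2$, accuracy $\varepsilon$ then takes $\lceil\log_2\log_2(1/\varepsilon)\rceil$ further Newton steps.

**Remark 4.2.** Since success can be checked, one can run the method with $\gamma=1/4,1/8,\dots$ until it succeeds. In each application below, this procedure stops almost surely and never returns a wrong answer. For every $\gamma$, its cost exceeds a polynomial bound with probability at most $2\gamma$. This is the notion of smoothed polynomial time used in [2], here for Gaussian noise.

## 5 Applications

### 5.1 The potential function of the Hessian-barrier method

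Let $\mathcal X=\mathcal C$ be open and convex, with $B(x_0,1/G)\subset\mathcal C\subset B(0,G)$ for a given point $x_0$. Linear equality constraints can first be eliminated by an orthonormal change of coordinates. Let $W=I$ and
$$
f=g+\mu h,\qquad 1/G\le\mu\le G .
$$
We assume that the first three derivatives of $g\in C^3(\mathcal C)$ are bounded by $G$. The kernel $h$ is self-concordant, with $|\nabla h(x_0)|\le G$ and
$$
|\nabla^2h(x)|\le G\operatorname{dist}(x,\partial\mathcal C)^{-\beta} \tag{5.1}
$$
for a fixed $\beta$. By (2.5), every $\theta$-self-concordant barrier satisfies (5.1) with $\beta=2$ once $G\ge(\theta+2\sqrt\theta)^2$.

By (2.4), $\nabla^2h\succeq(2G)^{-2}I$. Hence $Lh-g$ is convex for $L=4G^3$, which is the relative smoothness condition of [10]. The method $\mathrm{HBA}(\mu,L)$ reads
$$
z^{k+1}=z^k-\frac{[\nabla^2h(z^k)]^{-1}\nabla F_y(z^k)}{\omega_k+L+\mu},\qquad \omega_k=\|\nabla F_y(z^k)\|^*_{z^k}.
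$$
It is shown in [10, Appendix B] that
$$
F_y(z^k)-F_y(z^{k+1})\ge(1-\ln2)\min\Big\{\omega_k,\frac{\omega_k^2}{L+\mu}\Big\}. \tag{5.2}
$$

**Theorem 5.1.** Under these assumptions, with probability at least $1-2\gamma$ a strict local minimizer $x^*$ of $F_y$ is found in polynomial time. On the same event, $\mathrm{HBA}(\mu,L)$ started at the output of Algorithm 1 comes within distance $\varepsilon\le1/2$ of $x^*$ after $\log(1/\varepsilon)$ times a polynomial number of iterations.

*Proof.* Take $\mathcal S=\mathcal C$ and $\tilde f=f$. Convexity gives $h\ge h(x_0)-2G^2$, so $f(x_0)-\inf f$ is polynomial. Choose an inverse polynomial $s\in(0,1)$ such that
$$
\mu\big(\ln2-s(1+2G^2)\big)-2Gs(G+Y')\ge\mu/2 .
$$
Given a state $x$, put $d=x-x_0$.

*Escape.* Suppose that $x_0+(1+s)d\notin\mathcal C$, and let $\varphi(a)=h(x_0+ad)$. By (2.4), $\varphi''(a)\ge(1+s-a)^{-2}$ on $[0,1]$. Since $\varphi'(0)\ge-2G^2$, integrating twice gives
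$$
\varphi(1)-\varphi(1-s)\ge\ln2-s(1+2G^2).
$$
Moving from $x$ to $x-sd$ therefore decreases $F_y$ by at least $\mu/2$.

*Disc.* Otherwise convexity gives $B(x,s/(2G))\subset\mathcal C$. On the ball of half this radius, (5.1) and (2.3) bound the second and third derivatives of $F_y$ polynomially. Every segment from $x_0$ to a point of this smaller ball stays at distance at least $s/(4G)$ from the boundary. Integrating (5.1) along it bounds the gradient as well. So (D) holds with $V=\mathbb R^n$.

Assumption 1 thus holds with a polynomial $\Lambda$, and Theorem 4.1 gives the first claim.

*Convergence of HBA.* Let $z^0=x$. Suppose that $z^k\in B(x,\rho)$ and $F_y(z^k)\le F_y(x)$. Theorem 4.1(b) gives $|z^k-x|\le2\eta/\lambda^2$ and
$$
|\nabla F_y(z^k)|\le\Lambda|z^k-x^*|\le3\Lambda\eta/\lambda^2\le1 .
$$
Since $|[\nabla^2h]^{-1}|\le4G^2\le L$, the step has length at most $|\nabla F_y(z^k)|$. Hence $|z^{k+1}-x|\le(2+3\Lambda)\eta/\lambda^2\le\rho$. By (5.2) and induction, all iterates stay in $B(x,\rho)$.

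Along the iterates, $\omega_k\le2G\le L$ and $\nabla^2h\preceq\mu^{-1}(\Lambda+G)I$. Strong convexity gives $|\nabla F_y|^2\ge\lambda(F_y-F_y(x^*))$. So (5.2) shows that each iteration multiplies $F_y(z^k)-F_y(x^*)$ by at most
$$
1-\frac{(1-\ln2)\,\lambda\mu}{(L+\mu)(\Lambda+G)} .
$$
Finally, $|z^k-x^*|^2\le4(F_y(z^k)-F_y(x^*))/\lambda$. ∎

### 5.2 $L^p$-minimization

Fix $p\in(0,1)$. Let $\ell_1,\dots,\ell_q$ be affine functions with $|\ell_i(0)|\le G$ and $|\nabla\ell_i|\le G$, and let
$$
f(x)=g(x)+\sum_{i=1}^q|\ell_i(x)|^p .
$$
We treat two models.

**(M1)** $\mathcal X=\{x:Ax=b,\ \ell_i(x)\ge0\text{ for }i\in J\}$ is contained in $B(0,G)$, where $J\subset\{1,\dots,q\}$, and a point $x_0\in\mathcal X$ is given. The first three derivatives of $g\in C^3$ are bounded by $G$ on $B(0,G+1)$, and $W=I$.

**(M2)** Problem (1.1). Here $\mathcal X=\mathbb R^n$, $x_0=0$, $g(x)=\frac12|Wx|^2$ and $\ell_i(x)=D_ix$. We assume $|Wv|+|Dv|\ge2|v|/G$ for all $v$.

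Such problems can have trivial local minimizers, such as the origin or the vertices. We therefore also require a guarantee on the objective value. A *heuristic* is a Borel map $\hat x:\mathbb R^m\to\mathcal X$ of polynomial cost, for example the output of a convex relaxation.

**Theorem 5.2.** Assume (M1) or (M2). Let $\hat x$ be a heuristic and $\kappa\in(0,1]$. With probability at least $1-2\gamma$, a strict local minimizer $x^*$ of (P) satisfying
$$
F_y(x^*)\le F_y(\hat x(y))+\kappa
$$
is found in polynomial time. The set $\{i:\ell_i(x^*)=0\}$ is identified exactly.

*Proof.* **Step 1: the states.** In (M1) put $R=G+1$. In (M2) put
$$
R=1+G\max\big\{2Y'+2,\ (1+Y'^2/2)^{1/p}\big\}.
$$
For $|y|\le Y'$ we then have
$$
x\in\mathcal X,\ |x|>R-1\quad\Longrightarrow\quad F_y(x)\ge F_y(x_0)+1. \tag{5.3}
$$
This is vacuous in (M1). In (M2), one of $|Wx|$ and $|Dx|$ is at least $|x|/G$. So (5.3) follows from
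$$
F_y(x)\ge\tfrac12|Wx|^2-Y'|Wx|+|Dx|^p .
$$
In both models, the first three derivatives of $g-\langle y,W\cdot\rangle$ are bounded on $B(0,R)$ by $G'=G+R+Y'$.

Take $\mathcal S=\mathcal X\cap B(0,R)$ and
$$
\tilde f(x)=f(x)+\frac\kappa{2q}\,\#\{i:\ell_i(x)\ne0\}.
$$
Then $\tilde f(x_0)-\inf\tilde f$ is polynomial. Choose an inverse polynomial $r\le1/2$ with
$$
2rG'+q(2rG)^p\le\frac\kappa{4q}. \tag{5.4}
$$

**Step 2: escapes.** If $|x|>R-1$, then by (5.3) moving to $x_0$ decreases $\tilde F_y$ by at least $1/2$. Otherwise let
$$
I=\{i:\ell_i(x)=0\},\qquad V=\{v:Av=0,\ \langle\nabla\ell_i,v\rangle=0\text{ for }i\in I\},
$$
where $A=0$ in (M2). For $i\notin I$, the distance within $x+V$ from $x$ to $\{\ell_i=0\}$ is $|\ell_i(x)|/|P_V\nabla\ell_i|$. Here $P_V$ is the orthogonal projection onto $V$, and the distance may be infinite.

Suppose that the smallest of these distances is at most $2r$, and let $z$ be a point attaining it. No $\ell_i$ changes sign between $x$ and $z$, so $z$ is a state. At least one more $\ell_i$ vanishes at $z$. Using $\big||a|^p-|b|^p\big|\le|a-b|^p$ and (5.4), we see that $\tilde F_y$ decreases by at least $\kappa/(4q)$.

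**Step 3: discs.** Now suppose that all these distances exceed $2r$. Let $z\in x+V$ with $|z-x|\le r$. Then $z$ is a state with the same sign pattern as $x$, which gives (D1). For $i\notin I$,
$$
|P_V\nabla\ell_i|\le\frac{|\ell_i(x)|}{2r}\le\frac{|\ell_i(z)|}r .
$$
For $j\le3$, the $j$-th derivative of $|\ell_i|^p$ along $V$ at $z$ is therefore at most $|\ell_i(z)|^pr^{-j}$. This proves (D2), with no lower bound needed on $|\ell_i(x)|$.

Condition (D3) needs proof only in (M2). Let $v\in V$ be a unit vector with $|Wv|<1/\Lambda\le1/G$. Then $|Dv|\ge1/G$, and $D_iv=0$ for $i\in I$. Since $|D_ix|\le GR$,
$$
\nabla^2\psi(0)[v,v]=|Wv|^2-p(1-p)\sum_{i\notin I}|D_ix|^{p-2}(D_iv)^2\le\frac1{\Lambda^2}-\frac{p(1-p)}{G^2(GR)^{2-p}} .
$$
This is at most $-1/\Lambda$ for a large enough polynomial $\Lambda$. So Assumption 1 holds.

**Step 4: local minimality.** In a successful run, Theorem 4.1 gives a strict local minimizer $x^*$ of $F_y$ on $x+V$. Its zero set is $I$. Write a nearby feasible point as $x^*+v+w$, with $v\in V$ and $w\in\ker A\cap V^\perp$.

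The map $w\mapsto(\langle\nabla\ell_i,w\rangle)_{i\in I}$ is injective on $\ker A\cap V^\perp$. So the terms with $i\in I$ contribute at least $c|w|^p$ for some $c>0$. The other terms are Lipschitz near $x^*$. Hence, for some $C$,
$$
F_y(x^*+v+w)\ge F_y(x^*+v)+c|w|^p-C|w| .
$$
As $p<1$, the point $x^*$ is a strict local minimizer on $\mathcal X$. The constants $c$ and $C$ play no role in the algorithm.

**Step 5: the value.** Add $\hat x(y)$ to $\mathcal N(x,y)$. If it is not a state, add $x_0$ instead, which is better by (5.3). Choose $N$ so large that $K\eta^2\le\kappa/2$ as well. Since $F_y\le\tilde F_y\le F_y+\kappa/2$, inequality (3.2) gives
$$
F_y(x^*)\le F_y(x)\le F_y(\hat x(y))+\kappa . \qquad ∎
$$

### 5.3 Statistical learning with the bridge penalty

For a separable penalty we can impose a stronger optimality condition, and impose it exactly. Let $\mathcal X=\mathbb R^n$ and
$$
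f(x)=\tfrac12|Wx|^2+\zeta\sum_{i=1}^n|x_i|^p,\qquad 1/G\le\zeta\le G .
$$
Apart from the scaling $|W|\le1$, we assume only that every column of $W$ has norm at least $1/G$. The case $n\gg m$ and repeated columns are allowed.

**Theorem 5.3.** With probability at least $1-2\gamma$, a strict local minimizer $x^*$ of $\frac12|y-Wx|^2+\zeta\sum_i|x_i|^p$ is found in polynomial time, and it satisfies
$$
F_y(x^*+se_i)>F_y(x^*)\qquad\text{for all } i \text{ and all } s\ne0 .
$$

*Proof.* This is model (M2) with $D=\zeta^{1/p}I$, after a polynomial increase of $G$. Take $R$ and $G'$ as above. Choose an inverse polynomial $r\le1/2$ with $\zeta r^{p-1}\ge4G'$. Then $\zeta|u|^p\ge2G'|u|$ for $|u|\le2r$, which has the following consequence.

$(*)$ If a point of $B(0,R)$ has an entry $u$ with $0<|u|\le2r$, then setting this entry to zero decreases $F_y$ by at least $G'|u|$.

**Step 1: the scheme.** This time take $\tilde f=f$. The states are the points of $B(0,R)$ whose non-zero entries have modulus at least $r$.

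If $|x|>R-1$, we escape to $0$. If some entry has modulus in $[r,2r]$, we escape by $(*)$. Otherwise let $V$ be the coordinate subspace on the support of $x$. The disc of radius $r$ in $x+V$ consists of states, and (D2) and (D3) follow as in Theorem 5.2.

Assumption 1 thus holds with a polynomial $\Lambda\ge1/r$. Step 4 of the previous proof shows that $x^*$ is a strict local minimizer.

**Step 2: further trial points.** Add $0$ to the list. In case (D), perform $\lceil\log_2\log_2(1/\eta)\rceil$ Newton steps from $x$ within $x+V$. If they are all defined and stay in the disc, call the result $x'$. Add every state obtained from $x'$ by replacing one entry by $0$ or by $\pm(r+j\eta^2)$, for an integer $j\ge0$.

The list has length $O(nR/\eta^2)$. In a successful run, Theorem 4.1(c) gives $|x'-x^*|\le\eta^2$.

**Step 3: coordinate optimality.** Consider a successful run, and let $z^*=x^*+se_i$ with $s\ne0$.

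If $|z^*|>R-1$, then (5.3) and (3.2) give $F_y(z^*)\ge F_y(0)+1>F_y(x)\ge F_y(x^*)$. So assume $|z^*|\le R-1$.

If $0<|z_i^*|<r$, then by $(*)$ setting this entry to zero strictly decreases $F_y$. The result is either $x^*$ or another point of the same line. We may therefore assume that $z^*$ is a state.

If $|s|\le\rho/2$, then $|s|<r$, so $i$ belongs to the support of $x^*$. Hence $z^*$ lies in the disc of Theorem 4.1(a), and strong convexity gives the claim.

Finally, let $|s|>\rho/2$. The list contains a state $z$ with the same sign pattern as $z^*$ and $|z-z^*|\le2\eta^2$. We have
$$
|W(z-x)|\ge\frac\rho{2G}-\frac\eta{\lambda^2}-2\eta^2 .
$$
On the segment from $z$ to $z^*$, the function $F_y$ is Lipschitz with constant $\Lambda'=G'+\zeta\sqrt n\,r^{p-1}$. Therefore (3.2) gives
$$
F_y(z^*)>F_y(x)+\frac{\eta\rho}{2G}-\eta^2\big(\lambda^{-2}+2+K+2\Lambda'\big).
$$
None of $\rho,\lambda,K,\Lambda'$ depends on $\eta$. For a small enough inverse polynomial $\eta$, the right-hand side exceeds $F_y(x)\ge F_y(x^*)$. ∎

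### 5.4 Problems whose solutions are vertices

When distinct states are uniformly separated, Theorem 3.2 needs no curvature argument.

**Corollary 5.4.** Consider a search scheme with $\mathcal S\subset\mathbb Z^n$ and $W=I$, and let $N\ge\tau K^2$. With probability at least $1-\gamma$, the output $x$ is strictly better than every other state in $\mathcal N(x,y)$.

*Proof.* For $z\ne x$ we have $|z-x|\ge1\ge K\eta$. Apply (3.2). ∎

For example, let $f$ be concave and differentiable on an integral polytope in $B(0,G)$, with oscillation at most $G$. Take the vertices as states, and list one vertex $z$ that minimizes $\langle\nabla F_y(x),\cdot\rangle$. Concavity gives $F_y(z)\le F_y(x)$, so the corollary forces $z=x$. With probability at least $1-\gamma$, polynomially many linear programs thus yield an exact KKT point.

Taking the cut vectors of a graph as states, with single-vertex flips as lists, similarly gives a locally maximal cut under Gaussian edge weights. This statement concerns Algorithm 1. It gives no bound for the plain flip method studied in [1, 11].

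## 6 Conclusion

For the barrier and $L^p$ models above, Gaussian noise in the linear term makes local minimization a polynomial-time task, with doubly logarithmic dependence on the accuracy. The proof does not take a union bound over local minimizers. It bounds the time that one adaptive search can spend near ill-conditioned points.

The results have three limitations. The polynomial exponents are large and have not been optimized. We count operations on real numbers rather than bit operations. Finally, the singularity is essential to the proofs of Theorems 5.1–5.3. When a constraint or a penalty has finite slope, a variable and its multiplier can be small simultaneously, and (3.2) does not exclude this. We therefore prove no polynomial bound for the SCAD penalty, for general indefinite quadratic programs, or uniformly as $\mu\to0$.
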